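# Design-specific necessary and sufficient conditions for the oracle properties of group exponential penalized estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong the signal must be for the group exponential (GEXP) penalized least squares estimator to recover the nonzero rows of the coefficient matrix in multivariate linear regression, when only the error covariance matrix $\Sigma$ is specified. Sekino, Oda and Wakaki proved selection consistency under $n\rho^2/(pk)\to\infty$, where $n$, $p$ and $k$ are the numbers of observations, responses and explanatory variables, and $\rho$ is the smallest norm of a nonzero row. For each design satisfying an eigenvalue condition, each true model and each $\Sigma$, we show that the threshold for $n\rho^2$ is of order $L\operatorname{tr}(\Sigma)+\Gamma\lambda_{\max}(\Sigma)$. Here $L$ and $\Gamma$ depend only on the design and the true model, and are at most of order $k$. Above the threshold, the worst-case failure probability of the suitably tuned global minimizer has the exact order $L\operatorname{tr}(\Sigma)/(n\rho^2)$. Below it, even data-dependent tuning fails. The dimension $p$ is arbitrary and $k$ may exceed $n$. We also prove asymptotic normality without a restriction on $p$, and show that tuning by the EGCV criterion preserves both oracle properties.

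**Keywords:** Multivariate linear regression; Group exponential penalty; Oracle properties; Minimum signal condition; Heavy-tailed errors; Chevet inequality; EGCV criterion

## 1 Introduction

Let $Y$ be an $n\times p$ response matrix and $X$ a nonrandom $n\times k$ explanatory matrix. We consider the multivariate linear regression model

$$Y=X\Theta^*+U,\qquad U=(u_1,\dots,u_n)',\qquad u_i=\Sigma^{1/2}\varepsilon_i, \tag{1}$$

where $\Sigma$ is positive definite and $\varepsilon_1,\dots,\varepsilon_n$ are independent with $\mathrm E[\varepsilon_i]=0$ and $\mathrm{Cov}[\varepsilon_i]=I_p$. We write $\mathcal P$ for the class of all such error laws. The coordinates of $\varepsilon_i$ may be dependent, and the $\varepsilon_i$ need not be identically distributed. Variable selection means finding the set $A$ of nonzero rows of $\Theta^*$. Let $k_0=\#A$, and let $\rho>0$ be a lower bound for the Euclidean norms of these rows.

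Penalized least squares performs selection and estimation at once. Common penalties include the group LASSO [18], SCAD [8], MCP [20], and the SELO [7] and exponential [17] approximations of the $\ell_0$ penalty. Sekino, Oda and Wakaki [16] applied the exponential penalty to the rows of the coefficient matrix in (1), with identically distributed errors. For a well-conditioned design with $k\le n$ and $\operatorname{tr}(\Sigma)=O(p)$, they proved that some local minimizer is selection consistent if

$$n\rho^2/(pk)\to\infty. \tag{2}$$

They proved asymptotic normality under moments of order $2+\delta$ and $p^{1+2/\delta}k_0=o(n)$, and left the case $k>n$ open.

Weaker signal conditions are known under further assumptions. For normal errors, the group MCP is treated in [9], and global minimizers with $p=1$ in [21]. In the normal sequence model with $\Sigma=I_p$, the optimal order of $n\rho^2$ is $\sqrt{p\log k}+\log k$ [3]. Sufficient and necessary conditions for the group LASSO with normal random designs are given in [14].

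The closest results for heavy tails are [11, 12]. They concern the thresholded group LASSO, with errors independent across responses and incoherent designs whose squared row maxima have a bounded average. Their sufficient order of $n\rho^2$ is $p(\log k)^{1+\delta}$ under two moments [11], and $p+\sqrt p(\log k)^{3/2+\delta}$ under four moments [12]. These results do not identify the condition that a given design requires in model (1).

This paper answers that question for the GEXP estimator. Its contributions are the following.

- For each design, true model and $\Sigma$, we give sufficient and necessary signal conditions that agree up to constants (Theorems 2 and 4). Necessity holds for arbitrary data-dependent tuning. If $\operatorname{tr}(\Sigma)/\lambda_{\max}(\Sigma)$ is at least of order $\log k$, uniform recovery of the rows is possible if and only if $n\rho^2/\{L\operatorname{tr}(\Sigma)\}\to\infty$, where $L$ is explicit. On a family of designs with $L$ ranging from $1$ to $k$, no selection method has a threshold of smaller order (Theorem 5).
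- The results concern the global minimizer and allow $k>n$. Asymptotic normality holds for any $p$ (Theorem 3). The estimator tuned by the EGCV criterion has both oracle properties (Theorem 6).

The main tool is a two-sided maximal inequality (Theorem 1). It has the form of Chevet's inequality for normal matrices [6]; see [10] for other matrices with independent entries. Worst-case scalar maxima over classes defined by variances and envelopes are studied in [1, 5]. Our inequality concerns vector sums and is sharp for each fixed array of weights.

Section 2 defines the estimator and the design constants, and section 3 states the results. Section 4 discusses computation and section 5 gives examples. Proofs are collected in the appendices.

## 2 Estimation method and design constants

### 2.1 GEXP estimator

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\theta_j$ for the $j$-th row vector of $\Theta$, and $x_{(j)}$ for the $j$-th column of $X$. For an index set $S$, $X_S$ consists of the corresponding columns and $\Theta_S$ of the corresponding rows. The objective function of [16] is

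$$Q_n(\Theta)=\frac1{2n}\|Y-X\Theta\|^2+\sum_{j=1}^kf(\|\theta_j\|),\qquad f(t)=\lambda(1-e^{-t/a}),$$

with $\lambda\ge0$ and $a>0$. Derivatives of $f$ are denoted by dots.

Let $\mathcal M_K$ be the set of $k\times p$ matrices with at most $K\le k$ nonzero rows. A *GEXP estimator* $\hat\Theta$ is a global minimizer of $Q_n$ on $\mathcal M_K$, and $\hat A$ is its set of nonzero rows. In the setting of [16] we take $K=k$, so there is no constraint.

Let $\mathcal T(A,\rho)$ be the set of matrices whose rows have norm at least $\rho$ on $A$ and vanish elsewhere. Unless stated otherwise, $A\ne\emptyset$. We say that $\hat\Theta$ *recovers* $\Theta^*\in\mathcal T(A,\rho)$ if

$$\hat A=A\quad\text{and}\quad\max_j\|\hat\theta_j-\theta_j^*\|\le\rho/2.$$

A similar requirement is used in the converse theorem of [14].

### 2.2 Design constants

Suppose that $\Phi=n^{-1}X_A'X_A$ is nonsingular, and let $P_A$ be the projection onto the column space of $X_A$. Define the $n\times k$ matrix $Z=(z_{ij})$ by

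$$Z_A=X_A\Phi^{-1},\qquad Z_{A^c}=(I_n-P_A)X_{A^c}.$$

If $X'X=nI_k$, then $Z=X$. Put

$$\xi_j=\frac1n\sum_{i=1}^nz_{ij}u_i,\qquad\eta=\max_{j\le k}\|\xi_j\|.$$

Let $\tilde\Theta$ be the least squares estimator in the true model. For $j\in A$ we have $\xi_j=\tilde\theta_j-\theta_j^*$, and for $j\notin A$ we have $\xi_j=n^{-1}(Y-X\tilde\Theta)'x_{(j)}$.

With $m_i=\max_j|z_{ij}|$, the two design constants are

$$L=\frac1n\sum_{i=1}^nm_i^2,\qquad\Gamma=\frac1n\sup\Big(\mathrm E\max_{j\le k}\Big|\sum_{i=1}^nz_{ij}\zeta_i\Big|\Big)^2.$$

The supremum is over independent real variables $\zeta_i$ with mean $0$ and variance $1$. Neither constant involves $p$ or $\Sigma$. The corresponding noise levels are

$$\beta_1=\{L\operatorname{tr}(\Sigma)/n\}^{1/2},\qquad\beta_2=\{\Gamma\lambda_{\max}(\Sigma)/n\}^{1/2}.$$

## 3 Theoretical properties of the global minimizer

In asymptotic statements $n\to\infty$, and the dimensions, design, parameters and error law may depend on $n$.

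### 3.1 Oracle properties

Put

$$\tau=\min(\lambda/a,\sqrt\lambda),\qquad b=\sqrt{k_0}\,\lambda a^{-1}e^{-\rho/(2a)}.$$

We use the following conditions.

- **(A1)** $K\ge\min(k,k_0+1)$. There are constants $0<C_1\le1\le C_2$ such that $\|x_{(j)}\|^2\le nC_2$ for all $j$, and $\lambda_{\min}(n^{-1}X_{A\cup S}'X_{A\cup S})\ge C_1$ whenever $\#S\le K$.
- **(A2)** $0<\sqrt\lambda\le c_0\rho$ and $b\le c_0\tau$, where $c_0=C_1^2/(8C_2)$.
- **(A3)** $c_0\tau\ge3\beta_2$.

Condition (A1) with $K=k$ follows from condition (D) of [16]. For smaller $K$ it is a sparse eigenvalue condition and permits $k>n$. In (A2) and (A3), $\tau$ is the effective threshold of the penalty and $b$ bounds its bias.

These two conditions can be met whenever $\rho\ge3c_0^{-2}\beta_2$. Indeed, Appendix 3 shows that they hold, with $\tau=\sqrt\lambda$, if

$$3\beta_2/c_0\le\sqrt\lambda\le c_0\rho,\qquad0<a\le\sqrt\lambda/\log(en). \tag{3}$$

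We first determine the worst-case size of $\eta$ (see Appendix 1 for the proof).

**Theorem 1.** *For every nonzero $n\times k$ matrix $Z$ and every $\Sigma$,*

$$\max(\beta_1/3,\ \beta_2)\le\sup_{\mathcal P}\mathrm E[\eta]\le5\beta_1+\sqrt2\,\beta_2.$$

*Every law in $\mathcal P$ satisfies $\mathrm{Var}[\eta]\le\beta_1^2$. For each $\gamma\in(0,1/2]$, some law in $\mathcal P$ satisfies $P(\eta\ge\beta_1/\sqrt\gamma)\ge\gamma/2$.*

Thus the trace of $\Sigma$ interacts with the design only through the row maxima $m_i$. The size of $\Gamma$ is described next (see Appendix 2).

**Proposition 1.** *Under (A1), there are $c,C>0$ depending only on $C_1,C_2$ such that $c\le L\le Ck$ and*

$$c\{L+\log(2k)\}\le\Gamma\le C\min\Big\{k,\ \frac{L\log(2k)}{\log(2+L)}\Big\}.$$

A deterministic lemma connects $\eta$ with the estimator. Combined with Theorem 1, it gives the sufficient condition (both are proved in Appendix 3).

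**Lemma 1.** *Suppose that (A1) and (A2) hold, $\Theta^*\in\mathcal T(A,\rho)$, and $\eta\le c_0\tau$. Then the GEXP estimator is unique, recovers $\Theta^*$, and satisfies*

$$\|X(\hat\Theta-\tilde\Theta)\|^2\le nb^2/C_1. \tag{4}$$

**Theorem 2.** *Suppose that (A1)–(A3) hold. For every $\Theta^*\in\mathcal T(A,\rho)$ and every law in $\mathcal P$, the conclusions of Lemma 1 hold with probability at least*

$$1-\frac{100\,L\operatorname{tr}(\Sigma)}{c_0^2\,n\tau^2}.$$

*In particular, the tuning (3) with $\sqrt\lambda=c_0\rho$ gives $P(\hat A=A)\to1$ if*

$$\frac{n\rho^2}{L\operatorname{tr}(\Sigma)}\to\infty\quad\text{and}\quad n\rho^2\ge9c_0^{-4}\,\Gamma\lambda_{\max}(\Sigma). \tag{5}$$

When $\operatorname{tr}(\Sigma)=O(p)$, Proposition 1 shows that (2) implies (5) for large $n$. The gain over (2) can be a factor of order $k$.

For asymptotic normality, let $h$ be the largest diagonal element of $P_A$. We add two conditions.

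- **(A4)** $\tau/\beta_1\to\infty$ and $nb^2/\lambda_{\min}(\Sigma)\to0$.
- **(A5)** For every $\epsilon>0$, $\ \max_i\sup_{\|w\|=1}\mathrm E[(w'\varepsilon_i)^2I\{h(w'\varepsilon_i)^2>\epsilon\}]\to0$.

Under (5), condition (A4) holds for $\sqrt\lambda=c_0\rho$ and sufficiently small $a$. Condition (A5) holds for any $p$ if $h\to0$ and the variables $(w'\varepsilon_i)^2$ are uniformly integrable. It also follows from conditions (H)–(J) of [16], because the expectation is at most $(h/\epsilon)^{\delta/2}\mathrm E\|\varepsilon_i\|^{2+\delta}$. The next theorem is proved in Appendix 4.

**Theorem 3.** *Suppose that (A1)–(A4) hold. Then $\|\hat\Theta-\Theta^*\|^2=O_p(k_0\operatorname{tr}(\Sigma)/n)$. If (A5) also holds, then for fixed $q$ and any $q\times k_0p$ matrices $B_n$ with $B_nB_n'\to V$,*

$$B_n(X_A'X_A\otimes\Sigma^{-1})^{1/2}\operatorname{vec}(\hat\Theta_A'-\Theta_A^{*\prime})\xrightarrow{d}\mathcal N_q(0,V).$$

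### 3.2 Necessity of the signal condition

Both parts of (5) are needed, up to the constant in the second part, for the same $X$, $A$ and $\Sigma$ (see Appendix 5).

**Theorem 4.** *Suppose that (A1) holds. Let $0<\epsilon\le1/32$ and $C_0=C_2^2/C_1$.*

*(i) Suppose that, for every $\Theta^*\in\mathcal T(A,\rho)$ and every law in $\mathcal P$,*

$$P\{\text{for some }(\lambda,a),\text{ a GEXP estimator recovers }\Theta^*\}\ge1-\epsilon.$$

*Then*

$$\beta_1\le20C_0\sqrt\epsilon\,\rho,\qquad\beta_2\le15C_0\rho. \tag{6}$$

*(ii) Let $k_0<k$ and let $(\lambda,a)$ be nonrandom. Suppose that, for every such $\Theta^*$ and law, some GEXP estimator has $\hat A=A$ with probability at least $1-\epsilon$. Then (6) holds with $L$ and $\Gamma$ computed from $Z_{A^c}$.*

In part (i), the tuning parameters may depend on the data and even on $\Theta^*$. Let $P_{\rm fail}$ be the supremum, over $\mathcal T(A,\rho)$ and $\mathcal P$, of the probability that no pair $(\lambda,a)$ gives recovery. Theorems 2 and 4 and Proposition 1 immediately yield the following characterization.

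**Corollary 1.** *Suppose that (A1) holds. If $\rho<\beta_2/(15C_0)$, then $P_{\rm fail}>1/32$. If $\rho\ge3c_0^{-2}\beta_2$, then*

$$\min\Big\{\frac1{32},\ \frac{L\operatorname{tr}(\Sigma)}{400C_0^2\,n\rho^2}\Big\}\le P_{\rm fail}\le\frac{100\,L\operatorname{tr}(\Sigma)}{c_0^4\,n\rho^2}.$$

*If $\log(2k)/\log(2+L)=O(\operatorname{tr}(\Sigma)/\lambda_{\max}(\Sigma))$, then*

$$P_{\rm fail}\to0\iff\frac{n\rho^2}{L\operatorname{tr}(\Sigma)}\to\infty.$$

**Remark 1.** Suppose that the hypothesis of Theorem 4(i) is imposed only for identically distributed errors, with $\epsilon\le1/64$. The first inequality in (6) then holds with $30$ in place of $20$ and with $L$ replaced by $L_w=n^{-1}\max_l l\,m_{(l)}^2$, where $m_{(1)}\ge\dots\ge m_{(n)}$ are the ordered $m_i$. Always $L_w\le L\le L_w\log(en)$. The two have the same order when the nonzero $m_i$ are comparable.

For some designs the conditions are necessary for every method. Let $H_d$ be a Hadamard matrix of order $d$, let $k=\ell d\le n$, and put

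$$X=\sqrt{n/d}\begin{pmatrix}I_\ell\otimes H_d\\O\end{pmatrix}. \tag{7}$$

Then $X'X=nI_k$, so $Z=X$ and $L=\ell$ for every $A$. The following bound is proved in Appendix 6.

**Theorem 5.** *Let $X$ be given by (7) and let $0<\epsilon\le1/10$. Suppose that a selector $\check A$ satisfies $P(\check A\ne A)\le\epsilon$ for every $A\subseteq\{1,\dots,k\}$, every $\Theta^*\in\mathcal T(A,\rho)$, and every law in $\mathcal P$ with identically distributed errors. Then $\beta_1\le\sqrt{5\epsilon}\,\rho$ and $\beta_2\le4\rho$.*

Here $A=\emptyset$ is included. Theorem 2 and its proof also cover that case, with $Z=X$ and $b=0$. Hence the GEXP estimator attains the minimax order on all designs (7). The case $d=1$ shows that no method can weaken (2) uniformly under eigenvalue conditions on the design alone.

### 3.3 Tuning by the EGCV criterion

For a matrix $\Theta$ with $k(\Theta)<n$ nonzero rows, the criterion of [15] used in [16] is

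$$\mathrm{EGCV}(\Theta)=\frac{\|Y-X\Theta\|^2}{n\{1-k(\Theta)/n\}^\alpha}.$$

Put $\alpha_0=L+\Gamma\lambda_{\max}(\Sigma)/\operatorname{tr}(\Sigma)$ and consider the following conditions.

- **(A6)** The variables $\|u_i\|^2/\operatorname{tr}(\Sigma)$ are uniformly integrable over $i$ and $n$. Either $\limsup k/n<1$ or $K\alpha_0=o(n)$.
- **(A7)** $\alpha/\alpha_0\to\infty$, $\ \alpha\operatorname{tr}(\Sigma)=o(n\rho^2)$, and $\alpha k_0=O(n)$.

Condition (A6) keeps the residual sums of squares of large models away from zero. Condition (A7) places the cost of one variable between the noise level and the signal level. The next result is proved in Appendix 7.

**Theorem 6.** *Suppose that (A1), (A6) and (A7) hold. Let $\Omega_n$ be a finite set of pairs $(\lambda,a)$, of any size, containing a nonrandom pair that satisfies (A2)–(A4). Let $\check\Theta$ minimize EGCV among the corresponding GEXP estimators. Then, with probability tending to one, $\check\Theta$ recovers $\Theta^*$ and satisfies (4). Under (A5), it also satisfies both conclusions of Theorem 3.*

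Theorem 4(ii) of [16] assumes fourth moments, $\liminf\rho^2/p>0$, $\alpha/k\to\infty$ and $k\alpha=o(n)$, which forces $k=o(\sqrt n)$. Its assumptions imply (A6) and (A7), since $\alpha_0=O(k)$. Theorem 6 also allows $k$ to be proportional to $n$ or larger.

## 4 Estimation algorithm

The objective $Q_n$ need not be convex under (3). When $K=k$, its global minimizer can nevertheless be found through one convex problem and a contraction. The first step uses the convexity argument for the group MCP in [9] (see Appendix 8).

**Proposition 2.** *Under the assumptions of Lemma 1 with $K=k$, the following hold.*

*(i) If $f$ is replaced in $Q_n$ by $f_M(t)=\int_0^t(c_0\tau-C_1x/2)_+\,dx$, the objective is strictly convex and its minimizer is $\tilde\Theta$. In particular, it identifies $A$.*

*(ii) Let $\Lambda(\Theta_A)$ have rows $\dot f(\|\theta_j\|)\theta_j/\|\theta_j\|$, and put*

$$\Psi(\Theta_A)=\tilde\Theta_A-\Phi^{-1}\Lambda(\Theta_A).$$

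*The $m$-th iterate of $\Psi$ started at $\tilde\Theta_A$ is within $4^{-m}b/C_1$ of $\hat\Theta_A$.*

## 5 Examples

The three designs in Table 1 all satisfy $X'X=nI_k$, so eigenvalue and coherence conditions cannot distinguish them. Their thresholds differ by factors up to order $k$. The values of $\Gamma$ follow from Proposition 1 and inequality (16) below.

Table 1: Orders of the design constants

| Design | $L$ | $\Gamma$ |
|---|---|---|
| Orthogonal with bounded entries | $1$ | $\log(2k)$ |
| Block design (7) | $\ell$ | $\ell+\log(2k)$ |
| One-way layout with scaled group indicators | $k$ | $k$ |

For correlated designs, suppose that the rows of $X$ are drawn independently from a centered normal law and that (A1) holds with probability tending to one. By rotation invariance, each normalized column of $Z$ is uniform on the unit sphere. The subgaussian tails of its coordinates then give $L=O_p(\log(2k))$.

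## 6 Conclusion

We have determined, up to constants and for each design satisfying (A1), the signal threshold and the worst-case failure probability of the GEXP estimator under second moments. We have also extended asymptotic normality to arbitrary $p$ and to the estimator tuned by EGCV.

Several questions remain. We do not have a closed form for $\Gamma$ for every design, although it drops out of the condition in the regime at the end of Corollary 1. For identically distributed errors, Remark 1 can leave a logarithmic gap. Optimality among all methods is proved only for the designs (7), and other methods may do better elsewhere. Finally, we do not claim an efficient algorithm for $k>n$.

## Appendix 1: Proof of Theorem 1

The proof combines the martingale method of [19], Gaussian smoothing as in [4], and truncation with contraction as in [13]. The standard inequalities used here and in Appendix 2 can be found in [2].

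Write $s^2=\operatorname{tr}(\Sigma)$, $\sigma^2=\lambda_{\max}(\Sigma)$, $M^2=nL$ and $W^2=n\Gamma$. Then $n\beta_1=Ms$ and $n\beta_2=W\sigma$. Rows with $m_i=0$ play no role and are omitted. Put $y_i=m_iu_i$ and $c_{ij}=z_{ij}/m_i\in[-1,1]$.

Let $R=M\sigma^2/s$, and define

$$\psi(x)=\max\{-R,\min(x,R)\},\qquad\phi(x)=|x-\psi(x)|\le x^2/(4R).$$

For $v\in\mathbb R^p$, put

$$F(v)=\max_j\Big|\sum_ic_{ij}v'y_i\Big|,\qquad F_1(v)=\max_j\Big|\sum_ic_{ij}\psi(v'y_i)\Big|,\qquad F_2(v)=\sum_i\phi(v'y_i).$$

Then $|F-F_1|\le F_2$. The definition of $\Gamma$ therefore gives

$$\mathrm EF_1(v)\le W(v'\Sigma v)^{1/2}+\frac{M^2v'\Sigma v}{4R}. \tag{8}$$

For $\|w\|\le1$, let $\pi_w=\mathcal N_p(w,\sigma^2s^{-2}I_p)$. These laws satisfy

$$\int v'\Sigma v\,d\pi_w\le2\sigma^2,\qquad\mathrm{KL}(\pi_w\|\pi_0)\le\frac{s^2}{2\sigma^2}.$$

Since $F$ is convex, Jensen's inequality gives

$$n\eta=\sup_{\|w\|\le1}F(w)\le\sup_w\int F_1\,d\pi_w+\sup_w\int F_2\,d\pi_w. \tag{9}$$

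*The truncated part.* Fix $v$. The variable $F_1(v)$ is a function of the independent variables $\psi(v'y_i)\in[-R,R]$, and it is 1-Lipschitz in each. Its $i$-th Doob martingale difference is thus bounded by $2R$, with conditional variance at most $\mathrm{Var}[\psi(v'y_i)]\le m_i^2v'\Sigma v$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathrm Ee^{H(v)}\le1$, where

$$H(v)=\frac{F_1(v)-\mathrm EF_1(v)}{2R}-\frac{M^2v'\Sigma v}{4R^2}.$$

The variational formula for relative entropy gives, for all $w$ simultaneously,

$$\int H\,d\pi_w\le\mathrm{KL}(\pi_w\|\pi_0)+\log\int e^H\,d\pi_0.$$

The last term has nonpositive expectation by Jensen's inequality and Fubini's theorem. Hence $\mathrm E\sup_w\int H\,d\pi_w\le s^2/(2\sigma^2)$. By (8),

$$F_1(v)\le2RH(v)+W(v'\Sigma v)^{1/2}+\frac{3M^2v'\Sigma v}{4R}.$$

It follows that

$$\mathrm E\sup_w\int F_1\,d\pi_w\le\frac{Rs^2}{\sigma^2}+\sqrt2W\sigma+\frac{3M^2\sigma^2}{2R}=\sqrt2W\sigma+\frac52Ms. \tag{10}$$

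*The excess part.* Put $\chi_w(y)=\int\phi(v'y)\,d\pi_w(v)$. Then

$$\sum_i\mathrm E\chi_w(y_i)\le M^2\sigma^2/(2R)=Ms/2.$$

For fixed $y_i$ we can write $\chi_w(y_i)-\chi_0(y_i)=\varphi_i(w'y_i)$, where $\varphi_i$ is 1-Lipschitz and $\varphi_i(0)=0$. Let $r_i$ be independent uniform signs. Conditionally on the $y_i$, the contraction principle states that

$$\mathrm E\sup_w\sum_ir_i\varphi_i(w'y_i)\le\mathrm E\sup_w\sum_ir_iw'y_i.$$

The centered sum of the $\chi_0(y_i)$ does not depend on $w$ and has mean zero. Symmetrizing the centered sum of the $(\chi_w-\chi_0)(y_i)$ therefore gives

$$\mathrm E\sup_w\int F_2\,d\pi_w\le\frac{Ms}2+2\,\mathrm E\Big\|\sum_ir_iy_i\Big\|\le\frac52Ms.$$

Together with (9) and (10), this proves the upper bound.

*The variance.* Replacing $u_i$ by an independent copy $\bar u_i$ changes $n\eta$ by at most $m_i\|u_i-\bar u_i\|$. The Efron–Stein inequality gives

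$$\mathrm{Var}[n\eta]\le\tfrac12\sum_im_i^2\,\mathrm E\|u_i-\bar u_i\|^2=M^2s^2.$$

*The lower bounds.* Let $\Sigma=\sum_l\sigma_l^2w_lw_l'$ be a spectral decomposition with $\sigma_1=\sigma$, and let $r_{il}$ be independent uniform signs. For any $\zeta_i$ as in the definition of $\Gamma$, independent of these signs, the errors

$$u_i=\sigma\zeta_iw_1+\sum_{l\ge2}\sigma_lr_{il}w_l$$

have covariance $\Sigma$. They satisfy $n\eta\ge\sigma\max_j|\sum_iz_{ij}\zeta_i|$. Thus $\sup\mathrm E[\eta]\ge\beta_2$.

Next put $\omega_i=\sum_l\sigma_lr_{il}w_l$, so that $\|\omega_i\|=s$. With independent Bernoulli variables $\delta_i$ of means $q_i\in(0,1]$, the errors

$$u_i=q_i^{-1/2}\delta_i\omega_i \tag{11}$$

define a law in $\mathcal P$. Take $q_i=\gamma m_i^2/M^2$. Exactly one $\delta_i$ equals one with probability at least $\gamma(1-\gamma)\ge\gamma/2$. On that event $n\eta=Ms/\sqrt\gamma$, which proves the tail bound. Taking $\gamma=1/2$ gives $\sup\mathrm E[\eta]\ge\beta_1/3$. $\square$

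## Appendix 2: Proof of Proposition 1

Let $z_{(j)}$ be the $j$-th column of $Z$ and $L_0=\max_j\|z_{(j)}\|^2/n$. By (A1), $\|z_{(j)}\|^2/n$ lies in $[C_2^{-1},C_1^{-1}]$ for $j\in A$, and in $[C_1,C_2]$ otherwise. Bounding a maximum of squares by their sum gives $L_0\le L\le kL_0$ and $\Gamma\le kL_0$.

For $p=1$ and $\Sigma=1$ we have $\sup\mathrm E[\eta]=\beta_2$ by definition. Theorem 1 then gives $\Gamma\ge L/9$.

The columns of $Z$ are separated. If $j\in A$ and $l\ne j$, then $x_{(j)}'(z_{(j)}-z_{(l)})=n$, so $\|z_{(j)}-z_{(l)}\|^2\ge n/C_2$. If $j,l\notin A$ are distinct, (A1) with $S=\{j,l\}$ gives $\|z_{(j)}-z_{(l)}\|^2\ge2nC_1$. Sudakov's inequality states that $k$ centered jointly normal variables with pairwise $L^2$ distances at least $t$ have expected maximum at least a universal constant times $t\sqrt{\log k}$. Normal $\zeta_i$ therefore give $\Gamma\ge c\log k$.

The remaining upper bound corresponds to the second moment case of [1, Proposition 4.2]. We include a proof. Use $\psi$ with an arbitrary $R>0$, and put $t_i=\psi(m_i\zeta_i)-\mathrm E\psi(m_i\zeta_i)$. Then $\sum_i\mathrm E|m_i\zeta_i-t_i|\le M^2/(2R)$.

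The sum $S_j=\sum_ic_{ij}t_i$ has independent centered terms bounded by $2R$, and variance at most $nL_0$. With $\kappa=\log(eL/L_0)\ge1$, Bennett's bound on the moment generating function gives

$$\log\mathrm E\exp\Big(\pm\frac{\kappa S_j}{2R}\Big)\le\frac{nL_0(e^\kappa-1-\kappa)}{4R^2}\le\frac{eM^2}{4R^2}.$$

Summing the $2k$ exponential moments and applying Jensen's inequality, we obtain

$$W\le\frac{M^2}{2R}+\frac{2R}\kappa\Big\{\log(2k)+\frac{eM^2}{4R^2}\Big\}\le\frac{2M^2}R+\frac{2R\log(2k)}\kappa.$$

Minimizing over $R$ shows that every nonzero $Z$ satisfies

$$\Gamma\le16L\log(2k)/\log(eL/L_0). \tag{12}$$

Since $L_0\le\min(L,C)$, the proposition follows. $\square$

## Appendix 3: Proofs of Lemma 1 and Theorem 2

For any matrix $\hat\Theta$ vanishing outside $A$, put $g_j=n^{-1}(Y-X\hat\Theta)'x_{(j)}$. Let $G$ have rows $g_j$, $j\in A$. Then $G=\Phi(\tilde\Theta_A-\hat\Theta_A)$, and hence

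$$\xi_j=\hat\theta_j-\theta_j^*+(\Phi^{-1}G)_j\quad(j\in A),\qquad\xi_j=g_j-G'd_j\quad(j\notin A), \tag{13}$$

where $d_j=n^{-1}\Phi^{-1}X_A'x_{(j)}$. Since $X_Ad_j=P_Ax_{(j)}$, we have $\|d_j\|\le(C_2/C_1)^{1/2}$.

*Proof of Lemma 1.* We first construct a candidate. The assumptions give $\eta\le\rho/4$ and $b/C_1\le\rho/4$. On the ball $\|\Theta_A-\tilde\Theta_A\|\le\rho/4$, every row has norm $r\ge\rho/2$. So the matrix $\Lambda$ of Proposition 2 satisfies $\|\Lambda(\Theta_A)\|\le b$ there.

The Jacobian of $\theta\mapsto\dot f(\|\theta\|)\theta/\|\theta\|$ is symmetric, with eigenvalues among $\ddot f(r)$ and $\dot f(r)/r$. Both are at most $\lambda/r^2\le C_1/4$ in absolute value. Hence $\Psi$ maps the ball into itself and has Lipschitz constant at most $1/4$.

Let $\hat\Theta_A$ be its fixed point, and set the other rows to zero. This matrix recovers $\Theta^*$. Moreover $G=\Lambda(\hat\Theta_A)$, so

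$$\|X(\hat\Theta-\tilde\Theta)\|^2=n\operatorname{tr}(G'\Phi^{-1}G)\le nb^2/C_1.$$

By (13), $\|g_j\|\le\eta+(C_2/C_1)^{1/2}b\le C_1\tau/4$ for $j\notin A$.

We now prove global optimality. If $\hat\Theta+\Delta\in\mathcal M_K$, then (A1) gives

$$Q_n(\hat\Theta+\Delta)-Q_n(\hat\Theta)\ge\sum_j\Big\{\frac{C_1}2\|\Delta_j\|^2-g_j'\Delta_j+f(\|\hat\theta_j+\Delta_j\|)-f(\|\hat\theta_j\|)\Big\}.$$

Let $j\notin A$ and $t=\|\Delta_j\|$. Since $f(t)\ge(\lambda/2)\min(t/a,1)$, we have

$$C_1t^2/2+f(t)\ge\min\{\lambda/(2a),\sqrt{C_1\lambda}\}\,t\ge C_1\tau t/2.$$

The $j$-th summand is therefore at least $C_1\tau t/4$.

Let $j\in A$, $r=\|\hat\theta_j\|$, $t=\|\hat\theta_j+\Delta_j\|$ and $x=(r-t)/a\le r/a$. Convexity of the norm gives $g_j'\Delta_j\le\dot f(r)(t-r)$. The function $(e^x-1-x)/x^2=\int_0^1(1-y)e^{xy}\,dy$ is increasing, so

$$f(t)-f(r)-\dot f(r)(t-r)=-\lambda e^{-r/a}(e^x-1-x)\ge-\frac{\lambda(r-t)^2}{r^2}\ge-\frac{C_1}4\|\Delta_j\|^2.$$

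The $j$-th summand is at least $C_1\|\Delta_j\|^2/4$. Thus $\hat\Theta$ is the unique minimizer. $\square$

*Proof of Theorem 2.* Theorem 1 gives

$$\mathrm E(\eta-\sqrt2\beta_2)_+^2\le\mathrm E(\eta-\mathrm E\eta+5\beta_1)^2\le26\beta_1^2.$$

By (A3) and Markov's inequality,

$$P(\eta>c_0\tau)\le\frac{26\beta_1^2}{(1-\sqrt2/3)^2c_0^2\tau^2}\le\frac{100\beta_1^2}{c_0^2\tau^2}.$$

Lemma 1 now gives the probability bound.

It remains to check (3). Put $x=\sqrt\lambda/a\ge\log(en)$. Then $\tau=\sqrt\lambda$, so (A3) holds. Since $k_0\le n\le e^{x-1}$, $x\le e^{x-1}$ and $c_0\le1/8$,

$$b/\tau\le\exp\{3(x-1)/2-x/(2c_0)\}\le e^{-1/(2c_0)}\le c_0.$$

Hence (A2) holds. $\square$

## Appendix 4: Proof of Theorem 3

By Theorem 2, $\hat A=A$ and (4) hold with probability tending to one. The rate follows from (4), (A4) and $\mathrm E\|\tilde\Theta-\Theta^*\|^2\le k_0\operatorname{tr}(\Sigma)/(nC_1)$. On the same event,

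$$\|(X_A'X_A\otimes\Sigma^{-1})^{1/2}\operatorname{vec}(\hat\Theta_A'-\tilde\Theta_A')\|^2\le\frac{nb^2}{C_1\lambda_{\min}(\Sigma)}\to0.$$

It therefore suffices to prove the limit law for $\tilde\Theta$.

Let $x_{i,A}$ be the $i$-th row vector of $X_A$ and $v_i=(X_A'X_A)^{-1/2}x_{i,A}$. Then $\sum_iv_iv_i'=I_{k_0}$ and $\|v_i\|^2\le h$. The statistic for $\tilde\Theta$ equals $B_n\sum_i(v_i\otimes I_p)\varepsilon_i$.

Its inner product with $t\in\mathbb R^q$ is $\sum_it_i'\varepsilon_i$, where $t_i=(v_i'\otimes I_p)B_n't$. We have

$$\sum_i\|t_i\|^2=\|B_n't\|^2\to t'Vt,\qquad\|t_i\|^2\le h\|B_n't\|^2.$$

Condition (A5) thus gives $\sum_i\mathrm E[(t_i'\varepsilon_i)^2I\{(t_i'\varepsilon_i)^2>\epsilon\}]\to0$ for every $\epsilon>0$. The Lindeberg–Feller theorem and the Cramér–Wold device complete the proof. $\square$

## Appendix 5: Proofs of Theorem 4 and Remark 1

Fix $j_0\in A$ and put $\rho_1=5C_0\rho$. Following [21], define the threshold level

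$$T=\inf_{t>0}\{C_2t/2+f(t)/t\}.$$

Every GEXP estimator with $\hat A=A$ satisfies

$$g_j=\dot f(\|\hat\theta_j\|)\frac{\hat\theta_j}{\|\hat\theta_j\|}\quad(j\in A),\qquad\max_{j\le k}\|g_j\|\le T\le C_2\|\hat\theta_{j_0}\|+\|g_{j_0}\|. \tag{14}$$

The first relation is stationarity. For the others, note that changing one row keeps the matrix in $\mathcal M_K$. Since $f$ is nondecreasing and subadditive, moving row $j$ a distance $t$ in the direction $g_j$ gives $0\le C_2t^2/2-t\|g_j\|+f(t)$. Deleting row $j_0$, of norm $r$, gives $0\le C_2r^2/2+r\|g_{j_0}\|-f(r)$. These inequalities prove (14).

We also use $(\Phi^{-1})_{j_0j_0}\ge1/\Phi_{j_0j_0}\ge1/C_2$.

*Part (i).* Fix a unit vector $w\in\mathbb R^p$ and $N>2\rho$. Consider the four matrices in $\mathcal T(A,\rho)$ given by

$$\theta_{j_0}^*=\varsigma_1\rho w,\qquad\theta_j^*=\varsigma_2Nw\quad(j\in A\setminus\{j_0\}),\qquad\varsigma_1,\varsigma_2\in\{-1,1\}.$$

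With probability at least $1-4\epsilon$, the same error matrix $U$ permits recovery of all four. Fix such a $U$ with $\|U\|\le B$. Below, $o(1)$ refers to $N\to\infty$ with $n$ and $B$ fixed. It is uniform in $U$ and in the tuning parameters.

Choose $\varsigma_1$ so that $w_0=\varsigma_1w$ satisfies $w_0'\xi_{j_0}\le0$. Let the superscripts $\pm$ refer to recovering estimators, and their penalties, for $\varsigma_2=\pm1$. By (13), $\|G^\pm\|$ is bounded independently of $N$.

The function $\dot f^\pm$ is nonnegative, nonincreasing and convex, and $\dot f^\pm(3\rho/2)\le\|g_{j_0}^\pm\|$. Its slope on $[N-\rho/2,\infty)$ is therefore at most $\|G^\pm\|/(N-2\rho)$ in absolute value. For $j\in A\setminus\{j_0\}$ we have $\|\hat\theta_j^\pm\mp Nw\|\le\rho/2$. Hence (14) gives

$$g_j^\pm=\pm\mu^\pm w+o(1),\qquad\mu^\pm=\dot f^\pm(N)\ge0.$$

Choose weights $t^\pm\ge0$ with $t^++t^-=1$ and $t^+\mu^+=t^-\mu^-$. Denote the weighted averages by bars. Then $\bar g_j=o(1)$ for $j\in A\setminus\{j_0\}$.

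Put $y=t^+\|g_{j_0}^+\|+t^-\|g_{j_0}^-\|$. Since $\|\hat\theta_{j_0}^\pm-\rho w_0\|\le\rho/2$, each $\hat\theta_{j_0}^\pm$ makes an angle of at most $\pi/6$ with $w_0$. Thus $w_0'\bar g_{j_0}\ge y/2$. Averaging (13) at $j_0$ gives

$$0\ge w_0'\xi_{j_0}\ge-\frac\rho2+\frac y{2C_2}-o(1),$$

so $y\le C_2\rho+o(1)$. For large $N$, it follows that $\|\bar G\|\le2C_2\rho$ and, by (14), that $\max_j\|\bar g_j\|\le3C_2\rho$. Averaging (13) for every $j$ now yields $\eta\le\rho_1$.

Letting $B\to\infty$, we conclude that

$$P(\eta>\rho_1)\le4\epsilon\quad\text{for every law in }\mathcal P. \tag{15}$$

The tail bound of Theorem 1 with $\gamma=16\epsilon$ gives a law with $P\{\eta\ge\beta_1/(4\sqrt\epsilon)\}\ge8\epsilon$. Hence $\beta_1\le4\sqrt\epsilon\,\rho_1\le\rho_1$.

For every law, Chebyshev's inequality gives $P(\eta\ge\mathrm E\eta-2\beta_1)\ge3/4$. Together with (15), this gives $\mathrm E\eta\le\rho_1+2\beta_1\le3\rho_1$. Taking the supremum over laws gives $\beta_2\le3\rho_1$, which proves (6).

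*Part (ii).* Take $\varsigma_1=\varsigma_2=1$. Now $f$ and $T$ do not depend on $N$ or $U$. If $\hat A=A$ and $\|U\|\le B$, then (13) and (14) show that $\hat\Theta-\Theta^*$ is bounded independently of $N$. Since $\dot f(t)\to0$ as $t\to\infty$, we have $g_j=o(1)$ for $j\in A\setminus\{j_0\}$.

Under the law (11) with $q_i=1/(2n)$, the event $U=O$ has probability at least $1/2$. For every $N$ there is thus a GEXP estimator with $\hat A=A$ when $U=O$. For this estimator, (13) gives

$$\hat\theta_{j_0}+(\Phi^{-1})_{j_0j_0}\,g_{j_0}=\rho w+o(1).$$

As $g_{j_0}$ is a nonnegative multiple of $\hat\theta_{j_0}$, we get $\|\hat\theta_{j_0}\|+\|g_{j_0}\|/C_2\le\rho+o(1)$. By (14), $T\le C_2\rho$.

For general $\|U\|\le B$ and large $N$, the event $\hat A=A$ therefore implies $\|G\|\le2C_2\rho$ and $\max_j\|g_j\|\le C_2\rho$. By (13), $\max_{j\notin A}\|\xi_j\|\le\rho_1$. So (15) holds for $Z_{A^c}$, and the proof ends as in part (i). $\square$

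*Proof of Remark 1.* The argument above gives (15) for identically distributed errors. Let $l$ attain the maximum in $L_w$, and use (11) with all $q_i=\gamma/l$. With probability at least $\gamma/2$, exactly one of the $l$ rows with the largest $m_i$ has $\delta_i=1$.

In a column with $|z_{ij}|=m_i$ for that row, the contribution of the other $n-l$ rows is independent and symmetric. It does not reduce the norm with probability at least $1/2$. Hence $\eta^2\ge L_w\operatorname{tr}(\Sigma)/(n\gamma)$ with probability at least $\gamma/4$. Now take $\gamma=32\epsilon$. $\square$

## Appendix 6: Proof of Theorem 5

Put $\gamma=5\epsilon$ and suppose that $\beta_1>\sqrt\gamma\rho$. Use the law (11) with all $q_i=q=\gamma/k$. We compare $\Theta^*=O$ with the random alternative

$$\Theta^*=n^{-1}q^{-1/2}x_J\omega'.$$

Here $J$ is uniform on $\{1,\dots,k\}$, $x_J$ is the $J$-th row vector of $X$, and $\omega$ is a copy of $\omega_1$. They are independent of each other and of $U$.

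The alternative has $d$ nonzero rows, each of norm $\beta_1/\sqrt\gamma>\rho$. The first $k$ rows of $X$ are orthogonal with squared norm $n$. Hence $X\Theta^*$ has $J$-th row $q^{-1/2}\omega$, and its other rows vanish.

It follows that $Y$ has the same law in two situations: under $\Theta^*=O$ given $\sum_{i\le k}\delta_i=1$, and under the alternative given $\sum_{i\le k}\delta_i=0$. Both conditioning events have probability at least $\gamma/2$. The two error probabilities of $\check A$ therefore sum to at least $\gamma/2>2\epsilon$, a contradiction. Thus $\beta_1\le\sqrt{5\epsilon}\rho$.

Next take normal errors. Under $\Theta^*=O$, some $j$ has $P(\check A=\{j\})\le\epsilon/k$. Compare this law with the one in which the only nonzero row is $\theta_j^*=\rho w_1$, with $w_1$ as in Appendix 1. The data processing inequality for relative entropy gives

$$\frac{n\rho^2}{2\sigma^2}\ge(1-\epsilon)\log(k/\epsilon)-\log2\ge0.9\log(2k).$$

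It remains to bound $\Gamma$. Let $\Xi_t$ be the maximum of $|\sum_ix_{ij}\zeta_i|$ over the columns in the $t$-th block. Each block, regarded as an $n\times d$ matrix, has $L=L_0=1$. By (12) and Theorem 1, $\mathrm E\Xi_t\le4\sqrt{n\log(2k)}$ and $\mathrm{Var}[\Xi_t]\le n$. Since

$$\mathrm E\max_t\Xi_t\le\max_t\mathrm E\Xi_t+\Big(\sum_t\mathrm{Var}[\Xi_t]\Big)^{1/2},$$

we obtain

$$\sqrt\Gamma\le4\sqrt{\log(2k)}+\sqrt\ell. \tag{16}$$

Consequently $\beta_2\le4\rho/\sqrt{1.8}+\beta_1\le4\rho$. $\square$

## Appendix 7: Proof of Theorem 6

Since $\alpha_0\ge c$, the assumptions give $\alpha\to\infty$, $k_0=o(n)$, and $K<n$ for large $n$.

For any nonrandom orthogonal projection $\Pi$ on $\mathbb R^n$,

$$\|\Pi U\|^2=\{\operatorname{tr}(\Pi)+o_p(n)\}\operatorname{tr}(\Sigma). \tag{17}$$

Indeed, the diagonal part $\sum_i\Pi_{ii}\|u_i\|^2$ obeys the weak law for uniformly integrable arrays. The off-diagonal part has mean zero and variance $2\sum_{i\ne l}\Pi_{il}^2\operatorname{tr}(\Sigma^2)\le2n\operatorname{tr}(\Sigma)^2$.

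In particular, $S_0=n^{-1}\|Y-X\tilde\Theta\|^2=\operatorname{tr}(\Sigma)\{1+o_p(1)\}$. Put

$$\gamma=\frac\alpha{n-k_0},\qquad\mu=\frac{C_1\rho^2}{2S_0},\qquad\nu=\frac{\eta^2}{C_1S_0}.$$

Theorem 1 gives $\nu=O_p(\alpha_0/n)$. By (A7), $\nu/\gamma\to0$ and $\mu/\gamma\to\infty$ in probability, and $\gamma k_0=O(1)$. We may also assume $\eta\le\rho/4$.

Let $\Theta=\tilde\Theta+\Delta\in\mathcal M_K$ have $m$ nonzero rows outside $A$ and $d$ zero rows in $A$, with $m+d\ge1$. Put $x=\|Y-X\Theta\|^2/(nS_0)$. By (A1),

$$S_0(x-1)\ge C_1\|\Delta\|^2-2\sum_{j\notin A}\xi_j'\Delta_j\ge\frac{dC_1\rho^2}2-\frac{m\eta^2}{C_1}.$$

Thus $x\ge1+d\mu-m\nu$.

There is a constant $\epsilon_0>0$ such that, with probability tending to one, $x\ge\epsilon_0$ for all such $\Theta$. If $\limsup k/n<1$, this follows from (17) for the residual projection of the full model. If $K\alpha_0=o(n)$, it follows from $x\ge1-K\nu$.

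Since $-\log(1-t)\ge t$ for $t<1$,

$$\log\frac{\mathrm{EGCV}(\Theta)}{\mathrm{EGCV}(\tilde\Theta)}\ge\log x+\gamma(m-d). \tag{18}$$

The following bounds hold simultaneously for all $\Theta$, with probability tending to one.

- If $d<m/2$, then $\log x\ge(x-1)/x\ge-m\nu/\epsilon_0$. So (18) is at least $\gamma m/4$.
- If $d\ge m/2$, then $x\ge1+d\mu/2\ge e^{2\gamma d}$, because $\gamma d$ is bounded and $\mu/\gamma\to\infty$. So (18) is at least $\gamma d$.

In either case (18) is at least $\gamma/4$.

Let $\hat\Theta$ correspond to the pair satisfying (A2)–(A4). With probability tending to one it has support $A$ and satisfies (4). Its log ratio in (18) is then at most $b^2/(C_1S_0)=o_p(1/n)=o_p(\gamma)$. Hence $\check\Theta$ has support $A$.

Among matrices with support $A$, EGCV is an increasing function of $\|X(\Theta-\tilde\Theta)\|^2$. So $\check\Theta$ also satisfies (4). This gives $\|\check\Theta-\tilde\Theta\|\le b/C_1\le\rho/4$, and $\check\Theta$ recovers $\Theta^*$. Appendix 4 uses only the correct support and (4), so it applies to $\check\Theta$. $\square$

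## Appendix 8: Proof of Proposition 2

The function $f_M(t)+C_1t^2/4$ is convex and nondecreasing. By (A1) with $K=k$, the function $\|Y-X\Theta\|^2/(2n)-C_1\|\Theta\|^2/4$ is strictly convex. The objective in (i) is therefore strictly convex.

For $j\in A$ we have $\|\tilde\theta_j\|\ge3\rho/4>2c_0\tau/C_1$, where $f_M$ is constant. For $j\notin A$ we have $\|\xi_j\|\le c_0\tau=\dot f_M(0+)$. Thus $\tilde\Theta$ satisfies the subgradient condition and is the minimizer.

Part (ii) follows from the contraction property in Appendix 3 and $\|\hat\Theta_A-\tilde\Theta_A\|\le b/C_1$. $\square$
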